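\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\arccot}{\operatorname{arccot}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\br}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{definition}
\newtheorem*{assumption*}{Assumption}

\title{Inverse Design on Quotient Parameter Spaces:\\ Every Prior Is an Implicit-Bias Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Redundant parameters leave the set of predictors unchanged, but they change which predictor stochastic training selects. The inverse-design problem asks which selections can be obtained by choosing the parametrization before seeing the data. We solve this problem for label-noise SGD in least-squares regression with any finite-dimensional feature map. Consider a rule that assigns to each sample a distribution over its interpolants. It is the limiting law of the SGD trajectory for some parametrization if and only if it is a pointwise limit of continuous functions of the normalized least-squares statistics. One real-analytic parametrization then works for every sample size, initialization, batch size and positive noise level.

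In particular, every prior has a parametrization whose SGD trajectory is distributed, in the limit, as the exact Bayesian posterior. This posterior has the smallest PAC--Bayes complexity among all posteriors that interpolate. Likewise, every continuous coercive regularizer, convex or not, has a parametrization on which SGD converges to its global minimizer among the interpolants, whenever that minimizer is unique.

The general construction has no speed guarantee. For smooth convex regularizers and for smooth dissipative priors we also give explicit designs. They use $2d+1$ parameters for $d$ weights and contain no solver.
\end{abstract}

\section{Introduction}

An overparameterized model can fit its training sample in many ways, and the training procedure decides among them. To fix ideas, let a weight vector $w\in\R^d$ define a predictor, and let the weights be produced from trainable parameters $\theta\in\R^p$ by a map $w=\phi(\theta)$. When $p>d$, whole families of parameters represent one predictor. The loss cannot distinguish them, but stochastic gradient descent (SGD) can. For the scalar product $w=ac$, label noise drives the parameters toward small values of $a^2+c^2$. The least value of this quantity on the orbit $\{ac=w\}$ is $2|w|$, so training acquires a preference for small $|w|$ that appears nowhere in the objective.

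Aladrah and Anselmi~\cite{source} proposed to use such preferences in PAC--Bayesian analysis. They pass to the quotient space of predictors and tilt a reference prior by a geometric factor of the symmetry. Their certificate improves when the posterior fitted to the SGD trajectory happens to be closer to the tilted prior, a condition they test numerically. They leave two problems open: to design a parametrization, independently of the sample, whose implicit bias matches a prescribed class of posteriors, and to construct Bayesian posteriors on the quotient. A companion work~\cite{design} gives designs that act on one weight at a time, under an adiabatic assumption, and asks for designs that couple the weights. These are instances of one question: \emph{which learning rules are the implicit bias of some parametrization?}

Our first main result answers this question for label-noise SGD. There is one obvious restriction. After finitely many steps the law of SGD depends continuously on the data, so a limiting rule must be a pointwise limit of continuous rules. Theorem~\ref{theorem:1} shows that, once the data are reduced to their normalized least-squares statistics, there is no other restriction on an interpolating rule. The rule may be randomized, discontinuous, or defined by a nonconvex problem. It is reached from every initialization, and the design does not depend on the learning-rate constant, the batch size or the noise level.

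The mechanism uses three groups of redundant parameters. A \emph{probe} is held near zero by the noise. It contributes nothing to the limiting predictor, but it lets us prescribe the sharpness of the model as a function of the other parameters. A \emph{memory} enters the sharpness through a proper scoring rule, so the drift toward flat minima makes it learn the second-moment matrix of the inputs. A \emph{clock} drifts forever along a noncompact orbit and presents the weights with a sequence of potentials.

Our second main result applies this to priors. For any prior $P$ there is a parametrization whose trajectory posterior is $P$ conditioned on the data (Theorem~\ref{theorem:2}). The alignment between prior and posterior then holds by construction, and the prior remains admissible because the architecture was fixed before the sample. For smooth dissipative priors this can be done explicitly: SGD simulates Langevin dynamics in the directions that the data do not constrain (Theorem~\ref{theorem:3}).

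These results concern the infinite-time limit of training, for the square loss and predictors that are linear in $w$. The parametrization in Theorem~\ref{theorem:1} contains approximations of the rule that it realizes. That theorem determines what implicit bias can express, and makes no claim of computational efficiency.

\subsection{Related Work}

Blanc et al.~\cite{blanc} showed that label noise penalizes the trace of the Hessian. Damian, Ma and Lee~\cite{damian} proved convergence to approximate stationary points of the regularized loss. Li, Wang and Arora~\cite{lwa}, building on Katzenberger~\cite{katz}, identified the limiting gradient flow on the manifold of interpolants. The consequences have been worked out for particular models, including sparse regression~\cite{haochen,lwa} and matrix sensing~\cite{sensing}. The drift in our Proposition~\ref{proposition:2} is the one found in these works. We need it in an almost sure, infinite-horizon form, which we derive by the perturbed test function method~\cite{kushner}.

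In the inverse direction, reparametrized gradient flow can reproduce mirror descent~\cite{amid}, and Li, Wang, Lee and Arora~\cite{lwla} showed that every Legendre potential arises in this way. The selected interpolant is then a Bregman projection of the initialization, so the bias is convex and depends on the starting point. Abbe and Sandon~\cite{abbesandon} and Abbe et al.~\cite{abbe} built networks on which SGD simulates general learning algorithms. Their simulations are efficient, but they use a prescribed initialization and step size. Here the desired rule attracts every initialization, and we obtain an exact characterization. Dinh et al.~\cite{dinh} observed that reparametrization can change the sharpness of a minimum at will. Our construction controls the resulting dynamics for all samples at once.

The relation between SGD and Bayesian inference has mostly been studied as an approximation~\cite{mandt,mingard}. An exact case is the linear Gaussian model, where gradient descent from a prior draw returns a posterior draw~\cite{matthews}. Valle-P\'erez, Camargo and Louis~\cite{valle} applied a marginal-likelihood PAC--Bayes bound to neural networks under the hypothesis that SGD approximately samples the prior conditioned on the data. Theorem~\ref{theorem:2} provides, for each prior, a model in which the trajectory has exactly this limiting law.

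\section{Implicit bias on quotient parameter space}

Fix a feature map $\Phi$ with values in $\R^d$, and identify $w\in\R^d$ with the predictor $x\mapsto\Phi(x)\cdot w$. A sample $S=(X,y)$ consists of a feature matrix $X\in\R^{n\times d}$ and labels $y\in\R^n$. Its size $n$ is arbitrary. We always assume that $X\ne0$ and that the set of interpolants $\A_S=\{w:Xw=y\}$ is nonempty. The normalized least-squares statistics are
\begin{equation}
z(S)=(H,b),\qquad H=\frac{X^\top X}{\|X\|_F^2},\qquad b=\frac{X^\top y}{\|X\|_F^2}.
\end{equation}
They range over $\mathcal Z=\{(H,Hw):H\succeq0,\ \tr H=1,\ w\in\R^d\}$, and $\A_S=\{w:Hw=b\}$. We write $N$ for the orthogonal projector onto $\ker H$. The space $\mathcal P$ of Borel probability measures on $\R^d$ carries the weak topology.

A \emph{parametrization} is a smooth map $\phi:\R^p\to\R^d$. With $w_t=\phi(\theta_t)$ and $r_t=Xw_t-y$, label-noise SGD on the unregularized square loss is
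\begin{equation}
\theta_{t+1}=\theta_t-\eta_t\,D\phi(\theta_t)^\top X^\top(M_tr_t+\xi_t).
\label{eq:sgd}
\end{equation}

\begin{assumption*}[Admissible training]
The step sizes are $\eta_t=\eta_1t^{-\kappa}$, with $\eta_1>0$ and $1/3<\kappa<1/2$. The pairs $(M_t,\xi_t)\in\R^{n\times n}\times\R^n$ are i.i.d.\ with finite moments of all orders, and for some $\sigma>0$,
\[
\E M_t=I,\qquad \E[\xi_t\mid M_t]=0,\qquad \E\,\xi_t\xi_t^\top=\sigma^2I.
\]
\end{assumption*}

Single-example SGD has $M_t=ne_ie_i^\top$ and $\xi_t=n\zeta_te_i$, where $i$ is uniform and $\zeta_t$ is a fresh centered perturbation of the label. Minibatches and full batches are also covered. The range of $\kappa$ gives $\sum\eta_t^2=\infty$ and $\sum\eta_t^3<\infty$. Some persistent noise is needed, because without it every interpolating parameter is a fixed point.

A \emph{rule} on a family $\mathcal S$ of samples assigns to each $S\in\mathcal S$ a law $Q_S\in\mathcal P$ with $Q_S(\A_S)=1$. The family is arbitrary. A parametrization \emph{realizes} the rule if, for every $S\in\mathcal S$, every initialization $\theta_1$ and every admissible training,
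\begin{equation}
\frac1T\sum_{t=1}^T\delta_{w_t}\longrightarrow Q_S\qquad\text{almost surely}.
\label{eq:realize}
\end{equation}
We call the limit the \emph{trajectory posterior}. A rule is a \emph{Baire rule} if there are continuous maps $Q^k:\mathcal Z\to\mathcal P$ such that $Q^k_{z(S)}\to Q_S$ for every $S\in\mathcal S$.

\begin{proposition}
\label{proposition:1}
Every rule that is realized by a parametrization is a Baire rule.
\end{proposition}

We now build the parametrizations that prove the converse. Let
\[
\theta=(u,v,m,s)\in\R^d\times\R^d\times\operatorname{Sym}_d\times\R,
\]
where symmetric matrices carry the Frobenius norm. The probe is $v$, the memory is $m$ and the clock is $s$. A \emph{potential} is a smooth real function $V(u,m,s)$ that is bounded by $1/4$ together with its derivatives up to order six, and satisfies $\partial_mV=0$ for $|m|\ge2$. Write $\br x=(1+|x|^2)^{1/2}$. Fix a smooth even function $\psi$ that equals one near $0$ and is supported in the open unit ball. Define
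\begin{equation}
\begin{aligned}
\phi_V(\theta)&=u+\Psi(v)+\psi(v)\bigl[(I+2\beta W)^{1/2}-I\bigr]v,\\
\Psi(v)&=2v-\frac v{\br v},\qquad
W=-\frac{I+m}{\br m}+\Bigl(\arccot s+\frac{V(u,m,s)}{\br s^2}\Bigr)I .
\end{aligned}
\label{eq:design}
\end{equation}
Here $\arccot$ takes values in $(0,\pi)$, and $\beta>0$ is any number below a threshold that depends only on $d$ and $\psi$. If $V$ does not depend on $m$, we may delete $m$ and the first term of $W$, which leaves $2d+1$ parameters.

Since $\partial_u\phi_V=I+O(\beta)$, the map $\theta\mapsto(\phi_V(\theta),v,m,s)$ is a diffeomorphism. Translating $(v,m,s)$ in these coordinates gives a free and proper action of $\R^{p-d}$ whose orbits are the fibers of $\phi_V$. The quotient parameter space is therefore $\R^d$, and $\phi_V$ is the quotient map.

To describe training, define the sharpness and its projected descent field by
\begin{equation}
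\Omega=\tfrac12\tr(H\,D\phi\,D\phi^\top),\qquad
Z=-\operatorname{Proj}_{\ker(XD\phi)}\nabla\Omega.
\end{equation}
A \emph{test function} is a smooth function whose derivatives of orders one to six are bounded. We write $\Delta a_t=a_{t+1}-a_t$, and $a_t\equiv a_t'$ if the series $\sum_t(a_t-a'_t)$ converges almost surely. Set $\gamma_t=\frac12\sigma^2\|X\|_F^2\eta_t^2$. The next two propositions hold for $\phi=\phi_V$, for every potential, sample, initialization and admissible training.

\begin{proposition}
\label{proposition:2}
Almost surely $r_t\to0$ and $\sum_t\gamma_t|r_t|^2<\infty$. For every test function $F$,
\begin{equation}
\Delta F(\theta_t)\equiv\gamma_t\,(\nabla F\cdot Z)(\theta_t).
\end{equation}
\end{proposition}

At $v=0$ the sharpness equals $1+\beta\tr(HW)$. The first term of $W$ contributes $-\beta(1+\tr(Hm))/\br m$. This is a form of the spherical scoring rule~\cite{scoring}, and its only critical point is $m=H$. The term $\arccot s$ drives the clock forward. Once the probe and the memory have settled, the potential is the only force left on the weights. Let $\bar w_t$ be the orthogonal projection of $u_t$ onto $\A_S$, and put
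\[
\alpha_t=\frac{\beta\gamma_t}{\br{s_t}^2},\qquad
\upsilon=\partial_sV-\frac{2sV}{\br s^2}\in[-\tfrac12,\tfrac12],\qquad
\nu=\frac{1-2\kappa}3 .
\]

\begin{proposition}
\label{proposition:3}
Almost surely $s_t\to\infty$, $w_t-\bar w_t\to0$ and $\sum_t\alpha_t|w_t-\bar w_t|<\infty$. For every test function $F(w,s)$,
\begin{equation}
\Delta F(\bar w_t,s_t)\equiv\alpha_t\bigl[(1-\upsilon)\,\partial_sF-\nabla_wF\cdot N\nabla_uV\bigr],
\label{eq:reduced}
\end{equation}
where $F$ is evaluated at $(\bar w_t,s_t)$, and $V$ and $\upsilon$ at $(\bar w_t,H,s_t)$. If $\sup_{u,m}|\partial_sV|\to0$ as $s\to\infty$, then $s_t\sim ct^\nu$ and $\alpha_t\sim c\nu t^{\nu-1}$ for some $c>0$.

The same conclusions hold for a real-analytic parametrization that is independent of the sample and is as close to $\phi_V$ as we wish, uniformly with six derivatives.
\end{proposition}

Thus, in the time measured by the clock, the predictor follows the gradient flow of $V(\cdot,H,s)$ on $\A_S$. The potential was chosen without seeing the sample, yet it is evaluated at $m=H$ and $mu=b$. It therefore has access to both statistics, and this is enough to realize any Baire rule.

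\begin{theorem}[Characterization of implicit biases]
\label{theorem:1}
A rule is realized by some parametrization if and only if it is a Baire rule. In that case the parametrization $\phi$ can be chosen with the following properties.
\begin{enumerate}
\item[(i)] It is real analytic and has $p=2d+1+d(d+1)/2$ parameters. Its fibers are the orbits of a free and proper action of $\R^{p-d}$.
\item[(ii)] It is as close as we wish to the fixed map $u+\Psi(v)$, uniformly with six derivatives.
\item[(iii)] If $Q_S=\delta_{a(S)}$ for every $S\in\mathcal S$, then $w_t\to a(S)$ almost surely.
\end{enumerate}
\end{theorem}

\begin{corollary*}
Let $L:\R^d\to\R$ be continuous, with $L(w)\to\infty$ as $|w|\to\infty$. There is a real-analytic parametrization, depending only on $L$, such that
\[
w_t\longrightarrow\operatorname*{argmin}_{w\in\A_S}L(w)\qquad\text{almost surely}
\]
for every sample on which this minimizer is unique, every initialization and every admissible training.
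\end{corollary*}

\section{Posterior-matched priors}

A PAC--Bayesian prior may not be fitted to the posterior learned from the certification sample. Theorem~\ref{theorem:1} lets us proceed in the opposite order: we fix the prior and then fit the architecture to it. Let $\ell$ be a loss with values in $[0,1]$ and $\ell(y,y)=0$, and let $R(w)$ be the corresponding population risk.

\begin{theorem}[Every prior is an implicit-bias prior]
\label{theorem:2}
For every $P\in\mathcal P$ there is a real-analytic parametrization, depending only on $P$, with the following properties for every initialization and admissible training.
\begin{enumerate}
\item[(a)] For every $X\neq0$ and $P$-almost every teacher $w^\star$, the trajectory posterior on $S=(X,Xw^\star)$ is the Bayesian posterior $Q_S=P(\,\cdot\mid Xw=y)$.
\item[(b)] On every sample with $P(\A_S)>0$, the trajectory posterior is $P(\,\cdot\mid\A_S)$, and
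\begin{equation}
\KL(Q_S\Vert P)=\log\frac1{P(\A_S)}=\min_{Q(\A_S)=1}\KL(Q\Vert P).
\end{equation}
For any data distribution, with probability at least $1-\delta$ over $n\ge8$ i.i.d.\ training examples, $X\ne0$ and $P(\A_S)>0$ imply
\begin{equation}
\E_{w\sim Q_S}[R]\le\frac{\log(1/P(\A_S))+\log(2\sqrt n/\delta)}{n}.
\label{eq:certificate}
\end{equation}
\item[(c)] If $w^\star\sim P$ is independent of a random design $X\ne0$, then for every other prior $P'$,
\begin{equation}
\E\,\KL(Q_S\Vert P')=\E\,\KL(Q_S\Vert P)+\KL(P\Vert P').
\end{equation}
\end{enumerate}
\end{theorem}

The prior is unrestricted. It may be discrete, or supported on sparse vectors or low-rank matrices. When $\E\,\KL(Q_S\Vert P)$ is finite, part (c) says that the prior-improvement criterion of~\cite{source} holds on average against every competing prior.

If $P$ has a density, then $P(\A_S)=0$ and a posterior must be smoothed before it is certified. Following~\cite{source}, take an isotropic Gaussian $\mathcal N(w,\varsigma^2I)$. Its empirical Gibbs risk is the same for all $w\in\A_S$, so the certificate depends on the center only through $L(w)=\KL(\mathcal N(w,\varsigma^2I)\Vert P)$. This function tends to infinity with $|w|$, because $P$ is tight. If it is finite and continuous, the Corollary applies. Whenever the best interpolating center is unique, SGD converges to it.

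The designs above contain approximations of the desired answer. For smooth priors this is unnecessary, and SGD itself can perform the optimization or the sampling.

\begin{theorem}[Explicit designs]
\label{theorem:3}
Let $L:\R^d\to\R$ be smooth. The following hold for the parametrization~\eqref{eq:design} with $2d+1$ parameters, for every sample, initialization and admissible training.
\begin{enumerate}
\item[(a)] Suppose that $L$ is convex and coercive. There is a smooth $g$ with $g'>0$ such that $V=g\circ L$ is a potential. For any such $g$, almost surely $w_t$ converges to a minimizer of $L$ on $\A_S$, and
\[
\frac1T\sum_{t\le T}\Bigl(\bigl|L(w_t)-\min_{\A_S}L\bigr|+\operatorname{dist}(w_t,\A_S)\Bigr)=o(T^{-\nu}).
\]
\item[(b)] Suppose that the derivatives of $L$ of orders two to six are bounded, and that $w\cdot\nabla L(w)\ge c|w|^2-C$ for some $c>0$. Let $V$ be the potential~\eqref{eq:langevin}, built from $L$ and one Brownian path drawn independently of the data and of training. Then almost surely the trajectory posterior is the law on $\A_S$ with density proportional to $e^{-L}$.
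\end{enumerate}
\end{theorem}

In both cases an SGD step evaluates $L$ and $\nabla L$ at one point. Part (b) does not require convexity.

\subsection{Case study: sparse and binary weights}

The regularized Hadamard penalty of~\cite{source} is $L(w)=\frac12\sum_i\log(|w_i|+\varepsilon)$. It is continuous and coercive. By the Corollary, there is a parametrization on which SGD finds its global minimizer among the interpolants, whenever it is unique and however many local minimizers there are. The same holds for the $\ell_q$ and Schatten-$q$ penalties with any $q>0$.

The target in~\cite{design} is a binary teacher $w^\star\in\{-1,1\}^d$. Take $L(w)=\sum_i(w_i^2-1)^2$. If a feature vector has a density, then almost surely $w^\star$ is the only binary vector consistent with its label. The designed model therefore recovers $w^\star$ from one example. This solves a subset-sum problem, which shows why no general efficiency guarantee should be expected.

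Finally, $\chi(\theta)=(v,m,s)$ is a symmetry-breaking map in the sense of~\cite{source} for every parametrization in Theorem~\ref{theorem:1}, and its Gram matrix is the identity. The volume correction of this slice is thus the same for all these models, although they realize all Baire rules. That correction alone cannot determine the limit of label-noise SGD.

\section{Conclusion}

For label-noise SGD in least-squares regression, the interpolating rules that can be designed are exactly the Baire rules. They include global minimization of every continuous coercive regularizer and Bayesian inference under every prior. A sample-independent parametrization can therefore match the trajectory posterior to any chosen PAC--Bayesian prior. The same result limits what symmetry and the preference for flat minima can explain by themselves, since arbitrarily close parametrizations with the same symmetry group can have unrelated limits.

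Our parametrizations are built for the purpose, and one of their parameters diverges along an orbit. It remains open which rules can be realized with bounded parameters, with standard layers, or in polynomial time.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

The proofs follow the order of the statements. We repeatedly use one elementary fact: if $F_t\ge0$, $\Delta F_t\equiv-a_t$, and the negative parts of $a_t$ are summable, then $F_t$ converges and $\sum|a_t|<\infty$. We call this the \emph{descent principle}.

\subsection{Proposition~\ref{proposition:1}}

Choose $\theta_1=0$, $M_t=I$, $\xi_t\sim\mathcal N(0,\|X\|_F^2I)$ and $\eta_t=t^{-2/5}/\|X\|_F^2$. The iterates have the same law as those of
\[
\theta_{t+1}=\theta_t-t^{-2/5}D\phi(\theta_t)^\top\bigl(H\phi(\theta_t)-b+H^{1/2}\zeta_t\bigr),\qquad\zeta_t\sim\mathcal N(0,I_d).
\]
For fixed noise, each iterate of this recursion is continuous in $z=(H,b)$. By dominated convergence, $Q^k_z=\E[k^{-1}\sum_{t\le k}\delta_{w_t}]$ is continuous in $z$. By~\eqref{eq:realize} and dominated convergence again, $Q^k_{z(S)}\to Q_S$. \qed

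\subsection{Proposition~\ref{proposition:2}}

Let the columns of $O$ be an orthonormal basis of the range of $X$. Replacing $(X,y,M_t,\xi_t)$ by $(O^\top X,O^\top y,O^\top M_tO,O^\top\xi_t)$ preserves the iterates and admissibility. After rescaling, we may therefore assume that $X$ has full row rank and $\|X\|_F=1$. Constants in this proof may depend on the sample, the initialization and the training.

Write $f=X\phi$, $J=Df$, $K=JJ^\top$ and $x_t=\eta_t(M_tr_t+\xi_t)$. The derivatives of $f$ of orders one to six are bounded, and $K\succeq cI$ because $\partial_u\phi=I+O(\beta)$. Dropping the time index and writing $\E_t$ for conditional expectation given the past,
\begin{equation}
\Delta\theta=-J^\top x,\quad \Delta r=-Kx+O(|x|^2),\quad
\E_tx=\eta r,\quad \E_txx^\top=2\gamma I+O(\eta^2|r|^2).
\label{eq:step}
\end{equation}

\paragraph{Moments.}
The vector $\tilde r=X(u+2v)-y$ differs from $r$ by a bounded amount. It satisfies $\Delta\tilde r=-\tilde Kx$, where $\tilde K=X(\partial_u\phi+2\partial_v\phi)^\top X^\top$ is bounded and has symmetric part at least $cI$. Hence, for each integer $k\geq1$ and all large $t$,
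\[
\E_t|\tilde r_{t+1}|^{2k}\le(1-c\eta)|\tilde r|^{2k}+C\eta .
\]
All moments are finite at each finite time, so all moments of $r_t$ are bounded in $t$. Next, \eqref{eq:step} and $|\Delta r|\le C|x|$ give
\begin{align*}
\E_t|r_{t+1}|^{2k}
&\le(1-c\eta)|r|^{2k}+C\eta^2|r|^{2k-2}\br r^3+C\eta^{2k}\br r^{2k}\\
&\le(1-c\eta/2)|r|^{2k}+C'\eta^{k+1}\br r^{3k},
\end{align*}
by Young's inequality. Since $\Delta(\eta_t^k)=o(\eta_t^{k+1})$, induction yields $\E|r_t|^{2k}=O(\eta_t^k)$. The Borel--Cantelli lemma gives $r_t\to0$, and $\sum\gamma_t|r_t|^2$ has finite expectation.

Assign weight $1$ to $x$ and $\eta$, and weight $1/2$ to $r$. A monomial of weight $a$, multiplied by a variable with bounded moments, has $L^2$ norm $O(\eta^a)$. Since $\sum\eta_t^3<\infty$, terms of weight at least $3$ are $\equiv0$. By the $L^2$ martingale convergence theorem, terms of weight at least $3/2$ may be replaced by their conditional expectations.

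\paragraph{Averaging.}
For bounded symmetric tensor fields $A(\theta)$ of the appropriate degree, we claim that
\begin{equation}
\eta^2A[r]\equiv0,\qquad \eta A[r,r,r]\equiv0,\qquad \eta A[r,r]\equiv\gamma\tr(KA).
\label{eq:average}
\end{equation}
The first two relations require two bounded derivatives of $A$, and the last requires three.

In degree $k$, solve $kU[Kr,r,\dots,r]=A[r,\dots,r]$ for a symmetric tensor $U(\theta)$. The eigenvalues of this linear problem are sums of $k$ eigenvalues of $K$. Thus $U$ exists and has the same number of bounded derivatives as required of $A$.

For $k=1$, Dirichlet's test gives $\eta\Delta(U[r])\equiv0$. Expanding the increment,
\[
\eta\Delta(U[r])\equiv-\eta U[Kx]-\eta\,(DU[J^\top x])[r]\equiv-\eta^2A[r],
\]
because the conditional mean of the second term has weight $3$.

For $k=3$, we have $\Delta(U[r,r,r])\equiv0$ because $r_t\to0$. The terms of weight less than $3$ in this increment are $-3U[Kx,r,r]$, $3U[Kx,Kx,r]$, and a term linear in $x$ and cubic in $r$. Up to weight $3$, their conditional means are $-\eta A[r,r,r]$, a term covered by the case $k=1$, and zero.

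For $k=2$, the increment $\Delta(U[r,r])\equiv0$ consists of $-2U[Kx,r]+U[Kx,Kx]$, terms of types $xrr$ and $xxr$, and terms of weight at least $3$. The two middle types are $\equiv0$ by the previous cases. Hence $\eta A[r,r]\equiv2\gamma\tr(KUK)$. Since $A=KU+UK$, this proves~\eqref{eq:average}.

\paragraph{The drift.}
Let $F$ be a test function. Put $U=K^{-1}J\nabla F$ and $g_i=\nabla f_i$. Up to terms of weight $3$,
\begin{align*}
\Delta(U\cdot r)={}&-J\nabla F\cdot x-r\cdot DU\,J^\top x+Kx\cdot DU\,J^\top x\\
&+\tfrac12U\cdot D^2f[J^\top x,J^\top x]+\tfrac12r\cdot D^2U[J^\top x,J^\top x].
\end{align*}
The left side is $\equiv0$. By~\eqref{eq:step} and~\eqref{eq:average},
\[
J\nabla F\cdot x\equiv\gamma\Bigl(\tr(K\,DU\,J^\top)+U\cdot\sum_iD^2f[g_i,g_i]\Bigr).
\]
Differentiate the identity $g_i\cdot\nabla F=\sum_jU_j\,g_i\cdot g_j$ along $g_i$, sum over $i$, and use $\sum_iD^2f_i\,g_i=\nabla\Omega$. This shows that the last parenthesis equals
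\[
\sum_iD^2F[g_i,g_i]+(\nabla F-J^\top U)\cdot\nabla\Omega .
\]
Taylor's formula also gives $\Delta F\equiv-J\nabla F\cdot x+\gamma\sum_iD^2F[g_i,g_i]$. Combining these relations,
\[
\Delta F\equiv-\gamma\,\nabla F\cdot(I-J^\top K^{-1}J)\nabla\Omega=\gamma\,\nabla F\cdot Z .
\]
This completes the proof. \qed

\subsection{Proposition~\ref{proposition:3}}

Put $\Pi=I-N$ and $\epsilon=\beta/\br s^2$. We can write
\begin{equation}
Z=-\nabla\Omega-D\phi^\top\mu,\qquad \mu\in\operatorname{range}H,\qquad \Pi\,D\phi\,Z=0 .
\label{eq:multiplier}
\end{equation}
For small $\beta$ we have $D\phi\,D\phi^\top\succeq I/2$. Since $\tr H=1$, both $\mu$ and $Z$ are smooth functions of $(D\phi,D^2\phi)$ with bounds that are uniform in the sample. In Steps 1--3, the constants in the estimates for $Z$ depend only on $d$ and $\psi$. This allows $\beta$ to be chosen before the data.

\paragraph{Step 1: the case $\beta=0$.}
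Denote the sharpness and the field by $\Omega^0$ and $Z^0$. The matrix $D\Psi$ is symmetric, with eigenvalue $2-\br v^{-3}$ along $v$ and eigenvalue $2-\br v^{-1}$ on $v^\perp$. With $h=v^\top Hv/|v|^2\in[0,1]$,
\[
2\Omega^0=1+(1-h)\bigl(2-\br v^{-1}\bigr)^2+h\bigl(2-\br v^{-3}\bigr)^2 .
\]
Since $h$ is constant along rays, $v\cdot\nabla\Omega^0\ge|v|^2\br v^{-5}$. Let $\Gamma$ be the radial function with $\Gamma(0)=0$ and
\[
\nabla\Gamma=(D\Psi)^{-1}\Psi=\frac{2-\br v^{-1}}{2-\br v^{-3}}\,v .
\]
The fraction lies in $[1/2,1]$. Hence $F_0(v)=(1+2\Gamma+|\Pi\Psi|^2)^{1/2}$ is a test function comparable to $\br v$, whose only minimum is $F_0(0)=1$. By~\eqref{eq:multiplier}, $Z^0_u=-\mu$, $Z^0_v=-\nabla_v\Omega^0-D\Psi\,\mu$ and $\Pi D\Psi\,Z^0_v=\mu$. Therefore
\[
F_0\,\nabla F_0\cdot Z_v^0=\nabla\Gamma\cdot Z^0_v+\Psi\cdot\mu=-\nabla\Gamma\cdot\nabla_v\Omega^0,
\]
and so
\begin{equation}
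\nabla F_0\cdot Z^0_v\le-c|v|^2\br v^{-6}.
\label{eq:pin}
\end{equation}

\paragraph{Step 2: expansion of the field.}
For $|v|\ge1$ we have $Z=Z^0$, and in particular $Z_s=0$. Let $E(m)=-(1+\tr(Hm))/\br m$. We claim that
\begin{equation}
\begin{aligned}
Z_v&=Z_v^0+O(\beta|v|+\epsilon),&
Z_m&=-\beta\nabla E-\epsilon\,\partial_mV+O(|v|^2+\epsilon|v|),\\
Z_s&=\epsilon(1-\upsilon)+O(\epsilon|v|),\qquad&
NZ_u&=-\epsilon N\nabla_uV+O(\epsilon|v|).
\end{aligned}
\label{eq:field}
\end{equation}
At $v=0$ we have $D\phi=(I,(I+2\beta W)^{1/2},0,0)$, so
\[
\Omega=1+\beta E(m)+\beta\arccot s+\epsilon V .
\]
Since $N\mu=0$, the formulas for $Z_m$, $Z_s$ and $NZ_u$ are exact at $v=0$. The maps $\partial_s\phi$ and $\partial_u\phi-I$ are $O(\epsilon)$ together with their derivatives. Thus $Z_s$ and $NZ_u$ have $v$-derivatives of size $O(\epsilon)$, which proves the second line.

Let $Z^1$ be the field for $V=0$. Then $Z-Z^1=O(\epsilon)$ and $Z^1-Z^0=O(\beta)$, together with their first derivatives. For $V=0$, the differential $D\phi$ does not depend on $u$, and $\phi$ changes sign under $(u,v)\mapsto(-u,-v)$. Hence $Z^1_v-Z_v^0$ is odd in $v$ and $Z^1_m$ is even in $v$. This proves the first line.

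\paragraph{Step 3: the probe and the clock.}
Let $F_1=F_0+\Lambda\beta\arccot s$. For $|v|\le1$, \eqref{eq:pin} and~\eqref{eq:field} give
\[
\nabla F_1\cdot Z\le-c|v|^2+C\beta|v|^2+C\epsilon|v|-\tfrac12\Lambda\epsilon^2+C\Lambda\epsilon^2|v| .
\]
Use Young's inequality and $\epsilon\le\beta$, choosing first $\Lambda$ large and then $\beta$ small. Together with~\eqref{eq:pin} for $|v|>1$, we obtain everywhere
\begin{equation}
\nabla F_1\cdot Z\le-c'|v|^2\br v^{-6}-\epsilon^2\,\mathbf 1_{\{|v|\le1\}} .
\label{eq:lyapunov}
\end{equation}
By Proposition~\ref{proposition:2} and the descent principle, $F_1(\theta_t)$ converges. Thus $v_t$ is bounded and $\sum\gamma_t|v_t|^2<\infty$. In particular $\sum\gamma_t\mathbf 1_{\{|v_t|>1\}}<\infty$, and therefore
\begin{equation}
\sum_t\gamma_t\bigl(|v_t|^2+\epsilon_t^2\bigr)<\infty .
\label{eq:squares}
\end{equation}
It follows from~\eqref{eq:field} that $\Delta s_t\equiv\alpha_t(1-\upsilon(u_t,m_t,s_t))$, and the right side is positive. So $s_t$ has a limit in $(-\infty,\infty]$. A finite limit contradicts~\eqref{eq:squares}, because $\sum\gamma_t=\infty$. Hence $s_t\to\infty$ and $F_0(v_t)$ converges. Since $\liminf|v_t|=0$, we get $v_t\to0$.

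\paragraph{Step 4: the memory.}
Skip this step if $m$ has been deleted. Lagrange's identity for the vectors $(1,H)$ and $(1,m)$ gives
\[
(m-H)\cdot\nabla E(m)=\frac{\br H^2\br m^2-(1+\tr(Hm))^2}{\br m^3}\ge\frac{|m-H|^2}{\br m^3}.
\]
Let $F_2=\br{m-H}$. Since $\partial_mV$ vanishes for $|m|\ge2$, \eqref{eq:field} and Young's inequality yield
\[
\nabla F_2\cdot Z\le-\frac{\beta|m-H|^2}{2F_2\br m^3}+C_\beta\bigl(|v|^2+\epsilon^2\bigr).
\]
By~\eqref{eq:squares} and the descent principle, $m_t$ is bounded and $\sum\gamma_t|m_t-H|^2<\infty$.

\paragraph{Step 5: the predictor.}
Both $|w_t-u_t|$ and $|u_t-\bar w_t|$ are $O(|v_t|+|r_t|)$. Since $\alpha_t=\gamma_t\epsilon_t$, the Cauchy--Schwarz inequality gives
\[
\sum_t\alpha_t\bigl(|v_t|+|r_t|+|m_t-H|\bigr)<\infty .
\]
This proves the assertions about $w_t-\bar w_t$. Write $\bar w=w^\circ+Nu$, where $w^\circ$ is the interpolant of least norm, and apply Proposition~\ref{proposition:2} to $F(w^\circ+Nu,s)$. The errors in~\eqref{eq:field}, and the error from replacing $(u_t,m_t)$ by $(\bar w_t,H)$, are absolutely summable. This is~\eqref{eq:reduced}.

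Taking $F=s$ and adding the tail of the error series, we obtain an increasing sequence $\tilde s_t$ with
\begin{equation}
\tilde s_t-s_t\to0,\qquad \Delta\tilde s_t=\alpha_t(1-\upsilon).
\label{eq:clock}
\end{equation}
If $\partial_sV\to0$ uniformly, then $\upsilon\to0$ and $\Delta(\tilde s_t^3)\sim3\beta\gamma_t$. Summing gives the asymptotics of $s_t$ and $\alpha_t$.

\paragraph{Step 6: analyticity.}
Whitney's approximation theorem~\cite{whitney} states that, for a smooth map on $\R^p$ and a positive continuous function $e$, there is a real-analytic map whose derivatives of orders zero to six differ from those of the given map by at most $e(\theta)$ at each $\theta$. Apply it to $\phi_V$ with $e=c_0\epsilon^2\br v^{-6}$. For small $c_0$, the bounds used in Proposition~\ref{proposition:2} persist, and $Z$ changes by $O(e)$ uniformly in the sample. Thus~\eqref{eq:lyapunov} holds with its right side halved. The remaining estimates acquire errors $O(\epsilon^2)$, which tend to zero and are summable against $\gamma_t$ by~\eqref{eq:squares}. The proof is otherwise unchanged. \qed

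\subsection{Theorem~\ref{theorem:1}}

Necessity is Proposition~\ref{proposition:1}. For sufficiency, let $Q^k$ be continuous maps that converge to the rule. We construct a potential and use the analytic parametrization of Proposition~\ref{proposition:3}. It still has $\partial_u\phi$ uniformly close to $I$, which gives (i). Taking $\beta$ small gives (ii).

\paragraph{Step 1: finitely many targets.}
Metrize $\mathcal P$ by the bounded Lipschitz distance. The compact sets $\mathcal Z_k=\{(H,Hw)\in\mathcal Z:|w|\le k\}$ increase to $\mathcal Z$. We claim that there are finitely many smooth maps $a_{k,1},\dots,a_{k,A_k}:\operatorname{Sym}_d\times\R^d\to\R^d$, compactly supported in $\{|m|<2\}\times\R^d$, such that
\begin{equation}
\operatorname{dist}\Bigl(\frac1{A_k}\sum_j\delta_{a_{k,j}(z)},\,Q^k_z\Bigr)\le\frac1k\qquad(z\in\mathcal Z_k).
\label{eq:atoms}
\end{equation}
The family $\{Q_z^k:z\in\mathcal Z_k\}$ is compact, hence tight. A fine finite partition of unity therefore gives points $y_1,\dots,y_l\in\R^d$ and continuous weights $\pi_i(z)$ such that $\sum_i\pi_i(z)\delta_{y_i}$ is within $1/(3k)$ of $Q^k_z$. Let $Y_z$ be the step function on $[0,1]$ that takes the values $y_1,\dots,y_l$ on consecutive intervals of lengths $\pi_i(z)$. Its averages over $A$ equal cells are continuous in $z$. Since $Y_z$ is constant on all but $l$ cells, the empirical law of these averages is within $2l/A$ of $\sum_i\pi_i(z)\delta_{y_i}$. Take $A$ large, and approximate the averages uniformly on $\mathcal Z_k$ by smooth maps. The required support is possible because $|H|\le1$.

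\paragraph{Step 2: the potential.}
Let $\rho_k\ge k$ be an increasing sequence that bounds all targets with first index at most $k$. Let $g_k$ be smooth and eventually constant, with $0\le g_k'\le1$ and $g_k'=1$ on $[0,8\rho_k^2]$. Define
\[
V_{k,j}(u,m)=g_k\bigl(\tfrac12|u-a_{k,j}(m,mu)|^2\bigr).
\]
This function is constant for large $|u|$ and independent of $m$ for $|m|\ge2$, so all its derivatives are bounded. Fix a sample with statistics $z=(H,b)$, and let $\bar a_{k,j}$ be the projection of $a_{k,j}(z)$ onto $\A_S$. For $w\in\A_S$ we have $(H,Hw)=z$, and hence
\begin{equation}
N\nabla_uV_{k,j}(w,H)=g_k'\cdot(w-\bar a_{k,j}).
\label{eq:pull}
\end{equation}

Put $V=0$ for $s\le0$, and divide the positive $s$-axis into consecutive intervals. On an interval of type $(k,j)$, let $V$ be $\omega_kV_{k,j}$ times a cutoff in $s$. The cutoff takes values in $[0,1]$, vanishes near the endpoints, equals one at distance at least $1$ from them, and has a fixed transition profile. Choose $\omega_k\in(0,1]$ so that $V$ and its first six derivatives are bounded by $1/(4k)$ on the interval. Then choose its length $\lambda_k\ge8k$ so that
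\begin{equation}
\rho_k\exp\bigl(-\omega_k\lambda_k/(2k)\bigr)\le1/k .
\label{eq:length}
\end{equation}
A \emph{$k$-cycle} consists of consecutive intervals of types $(k,1),\dots,(k,A_k)$. Repeat the $k$-cycle at least once, and until $s\ge(k+1)A_{k+1}\lambda_{k+1}$. Then pass to $k+1$. This defines a potential that is independent of the sample and satisfies $\partial_sV\to0$ uniformly.

\paragraph{Step 3: tracking.}
Let $\bar a_t$ be the projected target of the interval that contains $s_t$. By~\eqref{eq:reduced} and~\eqref{eq:pull}, $\Delta\bar w_t\equiv-\varrho_t(\bar w_t-\bar a_t)$ with $0\le\varrho_t\le\alpha_t$. Adding the tail of the error series gives a sequence $\tilde w_t=w_t+o(1)$ with
\begin{equation}
\tilde w_{t+1}=(1-\varrho_t)\tilde w_t+\varrho_t\bigl(\bar a_t+o(1)\bigr).
\label{eq:convex}
\end{equation}
For large $t$ this is a convex combination.

Consider an interval of type $(k,j)$ with $k$ large. Call its \emph{core} the set of times at which the monotone clock $\tilde s_t$ of~\eqref{eq:clock} lies in the interval, at distance at least $2$ from the endpoints. During the core the cutoff equals one, and no interval with a larger first index has been visited. Since $|\bar a_t|\le\rho_k+|w^\circ|$ up to this time, \eqref{eq:convex} gives $|\tilde w_t|\le2\rho_k$. Thus $|\bar w_t-a_{k,j}(z)|\le4\rho_k$, so $g_k'=1$ and
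\[
\varrho_t=\omega_k\alpha_t\ge\tfrac12\omega_k\Delta\tilde s_t .
\]
By~\eqref{eq:length}, once the clock has advanced by $\lambda_k/k$ within the core,
\begin{equation}
|w_t-\bar a_{k,j}|\le4/k+o(1)
\label{eq:track}
\end{equation}
until the core ends.

\paragraph{Step 4: time averages.}
During a $k$-cycle the clock changes by a factor of at most $1+1/k$. By Proposition~\ref{proposition:3}, both $t$ and $\Delta\tilde s_t$ change by a factor $1+o(1)$, and $\Delta\tilde s_t\to0$. Each interval therefore receives a fraction $(1+o(1))/A_k$ of the steps of the cycle, and~\eqref{eq:track} holds for a fraction $1-o(1)$ of its steps.

For large $k$ we have $z\in\mathcal Z_k$. Projection onto $\A_S$ is $1$-Lipschitz, so by~\eqref{eq:atoms} the empirical law of $w_t$ over the cycle is within $o(1)$ of the projection of $Q^k_z$. If $S\in\mathcal S$, this projection converges to $Q_S$, because $Q_S(\A_S)=1$. Each cycle lasts $o(t)$ steps, and~\eqref{eq:realize} follows.

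For (iii), define $a^k(z)$ coordinatewise by $a^k_i(z)=\tan\int\arctan(w_i)\,Q^k_z(dw)$. These maps are continuous, and $a^k(z(S))\to a(S)$. Use the construction with $A_k=1$ and with $a_{k,1}$ within $1/k$ of $a^k$ on $\mathcal Z_k$. Then $\bar a_t\to a(S)$, and $\sum\varrho_t=\infty$ by Step 3 and~\eqref{eq:length}. Equation~\eqref{eq:convex} gives $w_t\to a(S)$. \qed

\subsection{Corollary}

Let $Q^k_z$ have density proportional to $\exp(-kL(w)-k^2|Hw-b|^2)$ with respect to the standard Gaussian law. It is continuous in $z$ by dominated convergence. Suppose that $a$ is the unique minimizer of $L$ on $\A_S$. Integrating over the ball of radius $1/k$ around $a$ bounds the normalizing constant below by $\exp(-kL(a)-o(k))$. Outside any neighborhood of $a$, continuity and coercivity give $L(w)+k|Hw-b|^2\ge L(a)+c$ for some $c>0$ and all large $k$. Hence $Q^k_z\to\delta_a$, and Theorem~\ref{theorem:1}(iii) applies. \qed

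\subsection{Theorem~\ref{theorem:2}}

The laws $Q_z^k(dw)\propto e^{-k|Hw-b|^2}P(dw)$ are continuous in $z$. Let $\mathcal S$ be the family of samples for which they converge to a law carried by $\A_S$, and apply Theorem~\ref{theorem:1} to the limiting rule.

(a) Fix $X$, and let $\pi$ be the law of $Hw$ under $P$. For a bounded continuous function $f$, put $\bar f(b)=\E_P[f\mid Hw=b]$. By the Besicovitch differentiation theorem~\cite[Chapter~2]{mattila}, for $\pi$-almost every $b$ the $\pi$-averages of $\bar f$ over the balls $B(b,\rho)$ tend to $\bar f(b)$ as $\rho\to0$. The integral $\int f\,dQ^k_z$ is a mixture of these averages, with weights proportional to
\[
\pi(B(b,\rho))\,\rho e^{-k\rho^2}d\rho .
\]
For $b$ in the support of $\pi$, these weights concentrate at $\rho=0$ as $k\to\infty$. Using a countable convergence-determining family of functions $f$, we conclude that $Q^k_z\to P(\,\cdot\mid Hw=b)$ for $\pi$-almost every $b$. This law is carried by $\A_S$, and conditioning on $Hw$ is the same as conditioning on $Xw$.

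(b) If $P(\A_S)>0$, dominated convergence gives $Q_z^k\to P(\,\cdot\mid\A_S)$. Every $Q$ carried by $\A_S$ satisfies
\[
\KL(Q\Vert P)=\KL(Q\Vert Q_S)+\log(1/P(\A_S)),
\]
which proves minimality. Maurer's inequality~\cite{maurer} states that, for $n\ge8$, with probability at least $1-\delta$ and simultaneously for all $Q$, the binary relative entropy between the empirical and population Gibbs risks is at most $(\KL(Q\Vert P)+\log(2\sqrt n/\delta))/n$. The empirical Gibbs risk of $Q_S$ is zero, and $\operatorname{kl}(0\Vert q)=-\log(1-q)\ge q$. This gives~\eqref{eq:certificate}.

(c) By (a) and the tower property, $\E Q_S=P$. The assertion is then the standard decomposition $\E\KL(Q_S\Vert P')=\E\KL(Q_S\Vert\E Q_S)+\KL(\E Q_S\Vert P')$, valid in $[0,\infty]$ by the chain rule for relative entropy; see~\cite{catoni}. \qed

\subsection{Theorem~\ref{theorem:3}}

\paragraph{Part (a).}
For $j\in\mathbb Z$, let $g_j$ be smooth, with $g_j'>0$ on $(j-1,j+1)$ and $g_j'=0$ elsewhere. By coercivity, $g_j\circ L$ has bounded derivatives. A sum $g=\sum c_jg_j$ with sufficiently small $c_j>0$ has the required properties.

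Let $a$ minimize $L$ on $\A_S$. Apply~\eqref{eq:reduced} to $F=\br{w-a}$. Since $\bar w_t-a\in\ker H$,
\[
\Delta F\equiv-\frac{\alpha_t\,g'(L(\bar w_t))}{F}\,\nabla L(\bar w_t)\cdot(\bar w_t-a),
\]
and the inner product is at least $L(\bar w_t)-L(a)\ge0$. By the descent principle, $|\bar w_t-a|$ converges and $\sum\alpha_t(L(\bar w_t)-L(a))<\infty$. Almost surely the first conclusion holds for a countable dense set of minimizers, and hence for all of them. Since $\sum\alpha_t=\infty$, some limit point of $\bar w_t$ is a minimizer. The whole sequence converges to it, and so does $w_t$.

The function $L$ is locally Lipschitz and $\sum\alpha_t|w_t-\bar w_t|<\infty$. The summand in the statement is therefore summable against $\alpha_t\sim c\nu t^{\nu-1}$. Kronecker's lemma gives the rate.

\paragraph{Part (b): the potential.}
Let $B$ be a standard Brownian motion in $\R^d$, and let $\hat B(\tau)$ be the projection of $B(\tau)$ onto the ball of radius $\tau$. Fix a smooth probability density $\varpi$ supported in $(0,1)$. For $\tau\ge1$ set
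\[
\tilde B(\tau)=\int\hat B(\tau-x/\tau)\,\varpi(x)\,dx .
\]
This path is smooth and depends only on $B$ up to time $\tau$. Differentiating the kernel gives deterministic bounds $|\tilde B^{(j)}(\tau)|\le C_j\tau^{j+1}$. By the Brownian modulus of continuity, $\tilde B(\tau)-B(\tau)\to0$ almost surely.

Let $G$ be smooth and nondecreasing, with $|G|\le1/4$, equal to the identity near zero, and with $G'=0$ outside $[-1/4,1/4]$. Let $\vartheta$ increase smoothly from $0$ to $1$ on $[1,2]$. With $\tau=\tau(s)=s^{1/10}$, define
\begin{equation}
V(u,s)=\vartheta(s/s_0)\,G(U(u,s)),\qquad
U=\tau'(s)\bigl[L(u)-\sqrt2\,\tilde B'(\tau)\cdot u\bigr],
\label{eq:langevin}
\end{equation}
and $V=0$ for $s\le s_0$. The hypotheses give $L(u)\ge c'|u|^2-C'$. Thus $|U|\le1/4$ implies $|u|=O(s^{9/20})$. On this region, all derivatives of $U$ of orders one to six are $O(s^{-9/20})$, and
\[
\partial_sU=\frac{\tau''}{\tau'}U-\sqrt2\,\tau'^2\tilde B''\cdot u=O(1/s).
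\]
Hence $V$ is a potential for a large deterministic $s_0$, and $\upsilon=O(1/s)$. We apply Proposition~\ref{proposition:3} conditionally on $B$.

\paragraph{Part (b): the limiting diffusion.}
We have $(w-w^\circ)\cdot\nabla L(w)\ge-C$. For $F=\br{w-w^\circ}$, the right side of~\eqref{eq:reduced} is therefore at most $C\alpha_t\tau'\tau^2$. Summing with~\eqref{eq:clock} gives $|\bar w_t|=O(\tau(s_t)^3)$. Thus $U(\bar w_t,s_t)=O(s_t^{-3/10})$, and eventually $V=U$ near the trajectory.

Apply~\eqref{eq:reduced} to $\tau(s)$ and to the coordinates of $w-\sqrt2N\tilde B(\tau(s))$, with the functions of $s$ cut off for small $s$. The terms containing $\upsilon$ are $O(\alpha_ts_t^{-17/10})$, which is summable. With $\tau_t=\tau(s_t)$ and $h_t=\alpha_t\tau'(s_t)$ for large $t$, we obtain
\begin{equation}
\Delta\tau_t\equiv h_t,\qquad
\Delta\bigl[\bar w_t-\sqrt2N\tilde B(\tau_t)\bigr]\equiv-h_tN\nabla L(\bar w_t).
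\label{eq:euler}
\end{equation}
Here $h_t\br{\bar w_t}\to0$. This is a perturbed Euler scheme for
\[
dY=-N\nabla L(Y)\,d\tau+\sqrt2\,N\,dB
\]
on $\A_S$. We may assume that $\A_S$ has positive dimension. The diffusion has a Feller semigroup $\mathsf P_\tau$ with positive transition densities. The law $Q_S\propto e^{-L}$ on $\A_S$ is therefore the unique invariant law of $\mathsf P_1$.

\paragraph{Part (b): time averages.}
We use the invariance argument for pseudotrajectories~\cite{benaim}. Let $t_j$ be the first time at which $s_t\ge j^{10}$, and put $y_j=\bar w_{t_j}$. This point is determined by the training noise and by $B$ up to time $j$. Let $Y^j$ solve the diffusion equation on $[j,j+1]$ with $Y^j(j)=y_j$.

Let $e_j$ be the largest distance between $\bar w_t$ and $Y^j(\tau_t)$ for $t_j\le t\le t_{j+1}$, with $\tau_t$ clipped to $[j,j+1]$. Since $\nabla L$ is Lipschitz, \eqref{eq:euler} and Gronwall's inequality give
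\[
e_j\le o(1)+C\operatorname{osc}_j(o(1)),
\]
where $\operatorname{osc}_j(\rho)$ is the modulus of continuity of $B$ on $[j-1,j+2]$ at scale $\rho$. Applying the law of large numbers at fixed $\rho$, and then letting $\rho\to0$, shows that $e_j\to0$ in Ces\`aro mean.

Dissipativity, applied to $Y^j-\sqrt2N(B-B(j))$, gives
\[
|y_{j+1}-w^\circ|\le e^{-c'}|y_j-w^\circ|+C\Bigl(1+\sup_{[j,j+1]}|B-B(j)|\Bigr)+e_j .
\]
So $|y_j|$ is bounded in Ces\`aro mean, and the empirical laws of $(y_j)$ are tight. For bounded Lipschitz $f$, both
\[
f(Y^j(j+1))-\mathsf P_1f(y_j)
\qquad\text{and}\qquad
\int_j^{j+1}f(Y^j)\,d\tau-\int_0^1\mathsf P_\tau f(y_j)\,d\tau
\]
are bounded martingale differences, so their Ces\`aro means tend to zero. By the first, every limit of the empirical laws of $(y_j)$ is invariant under $\mathsf P_1$, and hence equals $Q_S$. By the second, $\int_j^{j+1}f(Y^j)\,d\tau\to\int f\,dQ_S$ in Ces\`aro mean.

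Finally, Proposition~\ref{proposition:3} gives $h_t\sim c\,j^{1-10/\nu}$ uniformly for $t_j\le t<t_{j+1}$. The steps in this window are thus asymptotically equally spaced in $\tau$, and their number is asymptotic to a constant times $j^{10/\nu-1}$. The window averages of $f(w_t)$ converge to $\int f\,dQ_S$ in Ces\`aro mean. By summation by parts, the same limit holds with these polynomial weights. Each window lasts $o(t_j)$ steps, so a countable convergence-determining family of functions $f$ yields~\eqref{eq:realize}. \qed

\end{document}
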